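# A Short Proof of the Recovery Bound for Fused Orthogonal Alternating Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short deterministic proof of the recovery bound that Wang and Nicolae stated for the tensor clustering algorithm Fused-Orth-ALS. The proof treats all columns at once in a weighted operator norm, and reduces convergence to two elementary lemmas and a scalar recursion. As printed, the bound is false, because it omits the bias of the fusion step. We prove it with a bias term added, for every value of the penalty parameter. We also show that this term is absorbed by the original rate in exactly those cases where the original assertion is true.

## 1 Introduction

Data indexed by three sets, such as connectivity between pairs of brain regions across subjects, can be clustered by fitting a low rank CP decomposition and grouping the rows of its factor matrices. The Fused-Orth-ALS algorithm of Wang and Nicolae [1] computes the fit by repeating a QR step, a least squares step and a generalized LASSO step. Their main result, Theorem 1 of [1], asserts that under four assumptions A1–A4, and for every penalty $\lambda$ above a threshold, each factor is recovered with error of order

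$$\eta:=\gamma\rho^2(K-1)+\psi/w_{\min}.\tag{1}$$

Here $K$ is the rank, $\rho$ the incoherence, $\psi$ the noise level, and $\gamma=w_{\max}/w_{\min}$ the ratio of the extreme weights.

This paper makes three contributions. First, it gives a short convergence proof. There is no induction over columns, no expansion of the Gram–Schmidt recursion and no probability, and the fusion step takes one line. Second, it corrects the statement. The rate (1) does not follow from A1–A4 alone. It holds over the asserted range of $\lambda$ if and only if the true factors lie within $O(\eta)$ of the null spaces of the penalties, and we prove it in all such cases. Third, the argument needs no lower bound on $\lambda$, gives an iteration count, and tolerates a larger initial error than A2.

**Related work.** Splitting an update into signal, cross terms and noise is standard for tensor power methods; see Anandkumar, Ge and Janzamin [2], and Sun and Li [3] for a version with fusion. Orthogonalized ALS is due to Sharan and Valiant [4], who analyze noiseless symmetric tensors from random starts, one factor after another. Closest to our treatment of QR is Huang, Li and You [5]. Following Wang and Lu [6], they track the spans of the leading columns for orthogonal factors sorted by weight. Hu, Iwen, Needell and Wang [7] analyze plain noiseless ALS by separating the diagonal of a coefficient matrix from the rest, as we also do. Our estimate for that rest is a classical Hadamard product inequality [8, Section 5.5], reproved below in one line. What we add is the weighted norm in which these estimates close under A2, and the treatment of the bias.

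We quote [1] from its submitted version. Its supplement, which contains the original proof, was not available to us, and we use no result from it.

**Notations.** The columns of $\mathbf A,\mathbf B,\mathbf C,\mathbf E$ are $a_i,b_i,c_i,e_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix or tensor. Contracting the first two modes of $\mathcal Y$ with $u,v$ gives the vector $\mathcal Y(u,v,\cdot)$, whose norm is at most $\|\mathcal Y\|\|u\|\|v\|$. We write $\lesssim$ for an inequality up to a constant factor.

## 2 Tensor model with fusion regularization

We observe

$$\mathcal Y=\sum_{i=1}^K w_i\,a_i\circ b_i\circ c_i+\mathcal E\in\mathbb R^{d\times d\times d},$$

where all factors are unit vectors. Put $\psi=\|\mathcal E\|$ and

$$\rho=\max_{i\ne j}\max\{|\langle a_i,a_j\rangle|,|\langle b_i,b_j\rangle|,|\langle c_i,c_j\rangle|\}.$$

As in [1], the components are numbered so that $w_1\ge\dots\ge w_K>0$, and the initialization assumption refers to this numbering. Since QR depends on the order of the columns, the numbering is part of the hypothesis, and we use it.

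A cluster is a class of equal rows of a factor matrix. Mode $m$ carries a penalty matrix ${}^m\boldsymbol\Delta$, which in [1] is the weighted difference operator of a graph on $[d]$. Our proof allows any matrix. The penalties enter the upper bound only through

$$\beta=\max_i\max\big\{\operatorname{dist}(a_i,\ker{}^1\boldsymbol\Delta),\ \operatorname{dist}(b_i,\ker{}^2\boldsymbol\Delta),\ \operatorname{dist}(c_i,\ker{}^3\boldsymbol\Delta)\big\}.$$

For example, $\beta=0$ when no edge joins two different clusters.

## 3 The Fused-Orth-ALS algorithm

For a penalty matrix $\boldsymbol\Delta$ and $\lambda\ge0$, define

$$\operatorname{Fuse}(z)=\arg\min_v\big\{\|v-z\|^2+\lambda\|\boldsymbol\Delta v\|_1\big\}.$$

Iteration $t$ of Algorithm 1 in [1] computes $\hat{\mathbf C}^t$ in three steps.

1. Orthonormalize the columns of $\hat{\mathbf A}^{t-1}$ and $\hat{\mathbf B}^{t-1}$ by QR, obtaining $q_1,\dots,q_K$ and $q_1',\dots,q_K'$.
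2. Form $z_i=\mathcal Y(q_i,q_i',\cdot)$.
3. Set $\hat c_i^t=\operatorname{Fuse}(z_i)/\|\operatorname{Fuse}(z_i)\|$, using ${}^3\boldsymbol\Delta$.

The other two modes are updated symmetrically. We take the triangular factor in QR to have positive diagonal; other conventions only change the signs of columns. Let $\epsilon_t$ be the largest of $\|\hat a_i^t-a_i\|$, $\|\hat b_i^t-b_i\|$ and $\|\hat c_i^t-c_i\|$ over $i\in[K]$.

## 4 Recovery and convergence

The assumptions of [1] are the following. That paper writes A2 and A4 for the update of the third mode. We impose them on all three modes, since all three are updated (see Section 5.2).

**A1:** $\rho\le\alpha/\sqrt d$ and $\|\mathcal Y\|\le w_{\max}\alpha$, where $\alpha=\operatorname{polylog}(d)$, and $K\rho^2=o(1)$.

**A2:** With the last entry omitted when $K=1$,

$$\epsilon_0\le\min\Big\{\frac1{6\gamma}-\rho^2(K-1),\ \frac1{12\sqrt2\gamma\alpha}-\frac{2\rho(K-1)}\alpha,\ \frac{(\sqrt2-1)\sqrt d/(K-1)-\alpha(1+10\gamma K)}{\sqrt d+10\alpha\gamma K}\Big\}.$$

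**A3:** $\psi\le\min\{w_{\min}/6,\ w_{\max}K/d\}$.

**A4:** With $M=\max_j\|{}^3\boldsymbol\Delta^\dagger_{:j}\|$ and $\zeta=\max_i\|{}^3\boldsymbol\Delta c_i\|_1$, and likewise in the other modes,

$$M\zeta\le\frac{\gamma\epsilon_0\big(\alpha\epsilon_0+2\rho(K-1)\big)+\eta}{2(1-\epsilon_0^2)}.$$

**Theorem 1** *Under A1–A4, the iterates are well defined for every $\lambda\ge0$. The following statements hold for all $t\ge1$, with absolute implied constants.*

*(a) The error satisfies*

$$\epsilon_t\lesssim\eta+\beta+\gamma K\beta^2+2^{-t}.$$

*(b) If $\beta\le L\eta$ for some $L\ge0$, then*

$$\epsilon_t\lesssim(1+L)^2\Big(\gamma\rho^2(K-1)+\frac{\psi}{w_{\min}}\Big)+2^{-t}.$$

*(c) If $\lambda\ge2M\|\mathcal Y\|$ in every mode, then $\epsilon_t\ge\beta$.*

Part (b) gives the rate of [1] after $\log_2(1/\eta)$ iterations, or in the limit if $\eta=0$. The assertion in [1] covers arbitrarily large $\lambda$, so by (c) it can hold only if $\beta\lesssim\eta$. Therefore, **on any family of problems satisfying A1–A4, Theorem 1 of [1] is true if and only if $\beta\lesssim\eta$, and part (b) then proves it.**

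The defect in A4 is that it compares the bias with the initial error, although the bias does not shrink during the iteration. Since $\boldsymbol\Delta^\dagger\boldsymbol\Delta$ projects onto $(\ker\boldsymbol\Delta)^\perp$,

$$\operatorname{dist}(v,\ker\boldsymbol\Delta)=\|\boldsymbol\Delta^\dagger\boldsymbol\Delta v\|\le M\|\boldsymbol\Delta v\|_1.\tag{2}$$

So if A4 remains valid with $0$ in place of $\epsilon_0$, part (b) applies with $L=1/2$.

Write $\nu=\psi/w_{\min}+\beta$. The convergence argument itself uses only

$$\sqrt\gamma\,(K-1)\rho\le\tfrac1{48},\qquad \sqrt{\gamma K}\,(\epsilon_0+2\rho)\le\tfrac15,\qquad \sqrt{\gamma K}\,\nu\le\tfrac1{80},\tag{3}$$

and from these it gives

$$\epsilon_t\le 600\,\gamma\rho^2(K-1)+6\nu+1350\,\gamma K\nu^2+2^{-t}.\tag{4}$$

The initial error may thus have order $(\gamma K)^{-1/2}$, whereas A2 restricts it to order $1/\max\{\gamma,K\}$.

The clustering consequences follow directly. We keep the polylogarithmic factor $\alpha^2$, which [1] does not display.

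**Corollary 1** *Let $K\ge2$ and $\gamma\lesssim1$. Let the entries of $\mathcal E$ be independent and centered, with $\mathbb Ee^{s\mathcal E_{ijk}}\le e^{\sigma^2s^2/2}$ for all $s$, and let*

$$w_{\min}\gtrsim\sigma d\sqrt{d+\log(2/\delta)}\,/(K-1).$$

*Outside an event of probability $\delta$, if A1–A4 hold and $\beta\lesssim\eta$, then $\epsilon_t\lesssim\alpha^2(K-1)/d$ for $t\ge\log_2d$.*

*Suppose also that distinct rows of a true factor matrix are more than $4\sqrt K\epsilon_t$ apart. Then single linkage on the estimated rows, with the true number of clusters, recovers the clusters exactly. The cluster means have error at most $\sqrt K\epsilon_t\lesssim\alpha^2K^{3/2}/d$.*

## 5 Examples

Both examples have $K=2$, $w_1=w_2=1$, $\mathcal E=0$, and $d\ge10^4$ divisible by four. In each mode the graph consists of two cliques, one on each half of $[d]$. The normalized indicators $u_1,u_2$ of the halves span $\ker\boldsymbol\Delta$. Let $v$ be the unit vector proportional to $1$ on the first quarter, $-1$ on the second, and $0$ elsewhere. Take

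$$\mathbf A=\mathbf B=\mathbf C=\big[\sqrt{1-s^2}\,u_1+sv,\ \ u_2\big].$$

Then $\rho=\eta=0$, $\beta=s$ and $\|\mathcal Y\|=1$. Assumptions A1–A3 hold with $\alpha=1$ whenever $\epsilon_0\le1/20$.

### 5.1 The bias term cannot be dropped

Take $\epsilon_0=1/20$. Since $\zeta=s\|\boldsymbol\Delta v\|_1$, A4 holds for small $s>0$, and (1) predicts exact recovery. But Theorem 1(c) gives $\epsilon_t\ge s$ at every iteration once $\lambda$ is large.

No other $\lambda>0$ gives convergence to the truth either. If $\epsilon_t\to0$, then $z_1\to c_1$, and by continuity $\operatorname{Fuse}(c_1)$ is a multiple of $c_1$. Fuse preserves the component in $\ker\boldsymbol\Delta$, so $\operatorname{Fuse}(c_1)=c_1$. However, moving from $c_1$ to $c_1-\theta sv$ changes the Fuse objective by $\theta^2s^2-\lambda\theta\zeta$. This is negative for small $\theta>0$, a contradiction.

### 5.2 All three modes must be initialized

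Take $s=0$. All updates then lie in $\ker\boldsymbol\Delta$, where Fuse is the identity, and QR does not affect first columns. Let $x_t,y_t,z_t$ be the ratios of the $u_2$-coordinate to the $u_1$-coordinate of $\hat a_1^t,\hat b_1^t,\hat c_1^t$. One iteration sends $(x,y,z)$ to $(yz,xz,xy)$. With $p_t=x_ty_tz_t$, this gives $p_{t+1}=p_t^2$ and $z_{t+2}=p_tz_t$.

Choose $\hat{\mathbf A}^0,\hat{\mathbf B}^0$ satisfying A2 with $x_0=y_0=1/20$, and let $\hat c_1^0$ be uniform on the sphere. Then $z_0$ is standard Cauchy, so $|p_0|>1$ with a positive probability independent of $d$. On that event $|z_t|\to\infty$, and $\hat c_1^t$ approaches $\pm c_2$. The column-by-column conclusion therefore needs a hypothesis on $\hat{\mathbf C}^0$ too.

## 6 Conclusions

In a weighted operator norm, the error of Fused-Orth-ALS obeys a single quadratic recursion. This yields the rate of Wang and Nicolae whenever their assertion is true, and an explicit bias term otherwise. The analysis is local, as A2 is. It does not address convergence from a random start up to relabeling.

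## Supplementary material

### A Proof of Theorem 1

Scaling $\mathcal Y$ and $\lambda$ by the same positive number leaves the iterates unchanged, so assume $w_{\min}=1$. Sections A.1–A.3 derive (4) from (3). Section A.4 checks (3) and completes the proof.

Put

$$\mathbf W=\operatorname{diag}(w_1,\dots,w_K),\qquad h=\rho\sqrt{\gamma(K-1)},\qquad \tau=2h+3\sqrt{\gamma K}\,\nu,\qquad \kappa=\sqrt{48/47}.$$

By (3), $\tau\le\frac1{24}+\frac3{80}<\frac2{25}$. By (3) and Gershgorin's theorem, the singular values of $\mathbf A,\mathbf B,\mathbf C$ lie in $[1/\kappa,\kappa]$.

Call $\hat{\mathbf A}$ **$x$-close** if, after multiplying its columns by positive numbers, it equals $\mathbf A+\mathbf E$ with

$$\|\mathbf E\mathbf W^{1/2}\|+2h\le x.$$

Use the same definition in the other modes. The rescaling does not change the vectors $q_i$.

We use one standard fact [9, Section 2.5]: orthogonal projectors $P,\hat P$ of equal rank satisfy $\|P-\hat P\|=\|(I-\hat P)P\|$.

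#### A.1 Orthogonalization

**Lemma 1** *Let $\hat{\mathbf A}$ be $x$-close with $x\le1/5$. Define $U_{ji}=\sqrt{w_j}\langle a_j,q_i\rangle$ for $j\ne i$, and $U_{jj}=0$. Then $\langle a_j,q_j\rangle\ge\sqrt{0.9}$ for all $j$. The rows of $\mathbf U$ have squared norm at most $2.1x^2$, and its columns have squared norm at most $3.1x^2$.*

*Proof.* Let $f=\|\mathbf E\mathbf W^{1/2}\|$. Since $\|\mathbf E\|\le f<1/\kappa$, the matrix $\mathbf A+\mathbf E$ has full column rank.

Fix $j$. Let $P$ and $\hat P$ project onto the spans of the first $j-1$ columns of $\mathbf A$ and of $\mathbf A+\mathbf E$. A unit vector in the range of $P$ has the form $\mathbf Ay$, with $y$ supported on $[j-1]$ and $\|y\|\le\kappa$. Since $w_j\le\gamma$, and $w_k\ge w_j$ for $k<j$,

$$|\langle\mathbf Ay,a_j\rangle|\le\kappa\rho\sqrt{K-1}\le\frac{\kappa h}{\sqrt{w_j}},\qquad \|(I-\hat P)\mathbf Ay\|\le\|\mathbf Ey\|\le\frac{\kappa f}{\sqrt{w_j}}.$$

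Hence $\|\hat Pa_j\|\le\|Pa_j\|+\|P-\hat P\|\le\kappa(f+h)/\sqrt{w_j}$. The component of $a_j$ orthogonal to $q_1,\dots,q_j$ has norm at most $\|e_j\|\le f/\sqrt{w_j}$. So the sine $s_j$ of the angle between $a_j$ and $q_j$ satisfies

$$w_js_j^2\le f^2+\kappa^2(f+h)^2\le2.03\,(f+h)^2.\tag{5}$$

The row bound now follows from Bessel's inequality, $\sum_{i\ne j}\langle a_j,q_i\rangle^2\le s_j^2$. Also $\langle a_j,q_j\rangle^2=1-s_j^2\ge0.9$. The sign is positive, because $\langle a_j+e_j,q_j\rangle>0$ and $\|e_j\|\le1/5$.

Next fix a column $i$. For $j<i$ we have $q_i\perp a_j+e_j$, so

$$\sum_{j<i}U_{ji}^2\le\|\mathbf W^{1/2}\mathbf E^\top q_i\|^2\le f^2.$$

For $j>i$ we have $w_j\le w_i$. Write $q_i$ as $\langle a_i,q_i\rangle a_i$ plus a vector of norm $s_i$. By (5) and $2.03\kappa^2<2.1$,

$$\Big(\sum_{j>i}U_{ji}^2\Big)^{1/2}\le\sqrt{w_i}\,\big(\rho\sqrt{K-1}+\kappa s_i\big)\le h+\sqrt{2.1}\,(f+h)\le\sqrt{2.1}\,x.$$

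Adding the two parts gives the column bound. ∎

#### A.2 One update

**Lemma 2** *Let $\hat{\mathbf A},\hat{\mathbf B}$ be $x$-close with $x\le1/5$. For every $\lambda\ge0$, the updated matrix $\hat{\mathbf C}$ is $(3x^2+\tau)$-close, and $\|\hat c_i-c_i\|\le6x^2+6\nu$ for all $i$.*

*Proof.* Let $\mathbf U,\mathbf V$ be the matrices of Lemma 1 for the two modes, and put $X_{ji}=U_{ji}V_{ji}$. Let $\mathbf D$ be diagonal with $D_{ii}=w_i\langle a_i,q_i\rangle\langle b_i,q_i'\rangle\in[0.9w_i,w_i]$. Then

$$z_i=D_{ii}c_i+\sum_jX_{ji}c_j+\mathcal E(q_i,q_i',\cdot).\tag{6}$$

By Cauchy–Schwarz and Lemma 1, $\sum_j|X_{ji}|\le3.1x^2\le w_i$, and for every $y$,

$$\|\mathbf Xy\|^2\le\sum_j\Big(\sum_iU_{ji}^2\Big)\Big(\sum_iV_{ji}^2y_i^2\Big)\le(2.1)(3.1)\,x^4\|y\|^2.$$

In particular $\|\mathbf C\mathbf X\|\le2.7x^2$.

Compare the Fuse objective at its minimizer with its value at the point of $\ker{}^3\boldsymbol\Delta$ nearest to $z_i$. Together with (6), this gives

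$$\|\operatorname{Fuse}(z_i)-z_i\|\le\operatorname{dist}(z_i,\ker{}^3\boldsymbol\Delta)\le2w_i\beta+\psi.$$

The fused columns therefore form a matrix $\mathbf C\mathbf D+\mathbf C\mathbf X+\mathbf R$ with $\|\mathbf R_{:i}\|\le2w_i\beta+2\psi\le2w_i\nu$. Dividing column $i$ by $D_{ii}$ turns it into $\mathbf C+\mathbf E'$, where

$$\mathbf E'=\mathbf C\mathbf X\mathbf D^{-1}+\mathbf R\mathbf D^{-1}.$$

Both $\mathbf D^{-1}$ and $\mathbf D^{-1}\mathbf W^{1/2}$ have norm at most $1/0.9$, and the columns of $\mathbf R\mathbf D^{-1}$ have norm at most $3\nu$. Hence

$$\|\mathbf E'\mathbf W^{1/2}\|\le3x^2+3\sqrt{\gamma K}\,\nu,\qquad \|e_i'\|\le3x^2+3\nu<1.$$

The first inequality is the closeness claim. By the second, $c_i+e_i'\ne0$. Normalizing this vector moves it by at most $\|e_i'\|$, so $\|\hat c_i-c_i\|\le2\|e_i'\|$. ∎

#### A.3 Iteration

Set $x_0=1/5$ and $x_{t+1}=\frac35x_t+\tau$. Since $\tau\le2/25$, we have $x_t\le1/5$, and so $3x_t^2+\tau\le x_{t+1}$.

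The initial matrices are $x_0$-close by (3), because $\|\mathbf E\mathbf W^{1/2}\|\le\sqrt{\gamma K}\,\epsilon_0$. By Lemma 2, all three matrices are $x_t$-close at every time $t$. As $x_t\le\frac15(\frac35)^t+\frac52\tau$,

$$\epsilon_{t+1}\le6x_t^2+6\nu\le2^{-(t+1)}+75\tau^2+6\nu.$$

Since $\tau^2\le8h^2+18\gamma K\nu^2$, this proves (4). ∎

#### A.4 From A1–A4 to the theorem

*Checking (3).* Let $n=K-1\ge1$ and $u=\epsilon_0+2\rho$. The second and third entries of A2 give

$$\gamma(\alpha\epsilon_0+2n\rho)\le\frac1{12\sqrt2},\qquad n\epsilon_0+\frac{10\gamma Kn\alpha}{\sqrt d}\le\sqrt2-1<\frac5{12}.\tag{7}$$

The second inequality and A1 give $\gamma Kn\rho\le1/24$ and $nu\le5/12$. Since $K\ge2$, the first condition in (3) follows.

By A1 and A3,

$$\alpha\ge\mathcal Y(a_1,b_1,c_1)/w_1\ge1-n\rho^3-\tfrac16>\tfrac45.$$

Thus (7) gives $\gamma u\le2/25$, and $Ku=nu+u\le1/2$. Multiplying these proves the second condition.

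Next, (7) gives $\gamma K/\sqrt d\le5/96$, so by A3,

$$\gamma K\eta\le\frac{(\gamma Kn\rho)^2}{Kn}+\frac{\gamma^2K^2}{d}\le\frac1{1152}+\Big(\frac5{96}\Big)^2<\frac1{250}.\tag{8}$$

As $\gamma K\ge2$, this implies $\sqrt{\gamma K}\,\eta\le1/320$. From (2), A4, (7) and $\epsilon_0\le2/25$ we get $\beta\le\epsilon_0/32+\eta$. Therefore

$$\sqrt{\gamma K}\,\nu\le\sqrt{\gamma K}\,(\epsilon_0/32+2\eta)\le\tfrac1{160}+\tfrac1{160},$$

which is the third condition.

*Parts (a) and (b).* We have $\nu\le\eta+\beta$, and (8) gives $\gamma K\nu^2\le\eta+2\gamma K\beta^2$. So (4) implies (a). If $\beta\le L\eta$, then (8) also gives $\gamma K\beta^2\le L^2\eta$, which proves (b).

*The case $K=1$.* Here A2–A4 give $\epsilon_0\le1/6$, $\psi\le1/6$ and $\beta\le1/10$. Suppose that positive multiples of the current estimates are within $1/3$ of the true factors. Then $z_1=Dc_1+\mathcal E(q_1,q_1',\cdot)$ with $D\ge8/9$. Fuse is a proximal map, hence 1-Lipschitz, and it moves $Dc_1$ by at most $D\beta$. Thus

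$$\|\operatorname{Fuse}(z_1)/D-c_1\|\le\tfrac98\psi+\beta<\tfrac13.$$

By induction, $\epsilon_t\le3(\eta+\beta)$ for all $t\ge1$, which gives (a) and (b).

*Part (c).* Let $v=\operatorname{Fuse}(z_i)$ and $v^\perp=\boldsymbol\Delta^\dagger\boldsymbol\Delta v$. Comparing the objective at $v$ and at $v-v^\perp$, and using (2), we get

$$\|v^\perp\|^2+\lambda\|\boldsymbol\Delta v\|_1\le2\langle v^\perp,z_i\rangle\le2M\|\mathcal Y\|\,\|\boldsymbol\Delta v\|_1.$$

If $\lambda\ge2M\|\mathcal Y\|$, then $v^\perp=0$. Every estimated column then lies in the null space of its penalty, so $\epsilon_t\ge\beta$. ∎

### B Proof of Corollary 1

For noise as in the corollary, Lemma 1 and Theorem 1 of [10] give $\psi\lesssim\sigma\sqrt{d+\log(2/\delta)}$ with probability at least $1-\delta$. On this event $\psi/w_{\min}\lesssim(K-1)/d$. Since $\rho^2\le\alpha^2/d$ and $\alpha\ge4/5$, Theorem 1(b) gives the bound on $\epsilon_t$.

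Each estimated row is within $\sqrt K\epsilon_t$ of the true row. Estimated rows from the same cluster are therefore at most $2\sqrt K\epsilon_t$ apart, and rows from different clusters are strictly farther apart. Single linkage thus completes every true cluster before it merges two of them. Averaging within a cluster preserves the bound $\sqrt K\epsilon_t$. ∎
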